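# The Price of an Unknown DAG for Separating Measurement and Mechanistic Anomalies in Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanistic anomaly spreads to downstream variables, whereas a measurement anomaly does not. Suhr, Kaltenpoth and Vreeken showed that in polynomial Gaussian models with a given causal DAG, the rates of the two types are generically identifiable at non-sink variables. We determine what it costs to drop the DAG. We consider linear Gaussian models with a known clean distribution, one known faulty non-sink variable, and a known Gaussian replacement law with a fixed nonzero shift.

The rates remain identifiable, but become much harder to estimate. Suppose the faulty variable has squared partial correlation at least $g$ with the rest given its parents, and at most $u\ge2$ unoriented edges. For small $g$ and rates of order $\varepsilon\le\sqrt g$, constant relative accuracy takes $\Theta(\varepsilon^{-2}g^{-1})$ samples with the DAG. Without it, the minimax sample size is

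$$\Theta\Big(\varepsilon^{-2}\,\mathrm{median}\big\{g^{-2},\ \sqrt u/g,\ g^{-2}(g+\varepsilon)^{-2}\big\}\Big).$$

Three variables already square the cost of weak coupling. When $\varepsilon\le g$, large graphs raise it to the fourth power, and no further. We also determine the outlier size needed to classify a single anomaly.

## 1 Introduction

An unusual reading can come from a broken sensor or from a real change in the system. Suhr et al. [1] model these cases as hard interventions on a recorded value and on the underlying state. Their identifiability theorem assumes the causal DAG, and their algorithm, CALI, takes one as input. In several of their experiments a learned DAG performs worse than the true one. They suggest two remedies: using mechanistic anomalies to learn the graph, and accounting for the graph uncertainty that the data leave open.

We ask how much any such remedy can achieve. To be generous, we give the analyst the exact clean distribution and the identity of the faulty variable. Only the choice of DAG within the Markov equivalence class is withheld.

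As an example, consider a triangle on $X,Y_1,Y_2$, with anomalies at $X$. One orientation contains $Y_1\to X\to Y_2$, and another contains $Y_2\to X\to Y_1$. For a suitable covariance, a mechanistic anomaly moves $(Y_1,Y_2)$ in almost the same direction under both, but twice as far under the second. Many mechanistic anomalies under the first DAG then resemble half as many under the second, with sensor faults making up the difference. In larger graphs, the identity of the children can be hidden as well.

We prove three results for linear Gaussian models with one faulty non-sink variable. (i) With a known, shifted Gaussian replacement law, both rates are identifiable without the DAG. (ii) For weak coupling and rare anomalies, we find the minimax sample size up to constants. It has three regimes, each polynomially worse than with the DAG, and these persist if an oracle flags the anomalous samples. (iii) We find the outlier size needed to classify one anomaly, which can be the square of that needed with the DAG.

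## 2 Related Work

The closest work is [1]. It proves generic identifiability of the rates given the DAG, the clean mechanisms and the replacement laws. It allows anomalies at all nodes and gives no sample complexity bounds.

Several methods localize root causes without the DAG. Orchard et al. [2] use marginal scores, Li et al. [3] use permuted Cholesky factors, and Schkoda and Janzing [4] treat cyclic linear models. Guo et al. [5] identify several mean-shift root causes within a Markov equivalence class, and Lohse et al. [6] meta-learn Bayesian root cause analysis. These works ask where an anomaly started. We show that a polynomial price remains after that question has been answered.

For a known density contaminated by a fraction $\lambda$ of a copy shifted by $\mu$, Gadat et al. [7] show that estimating $\lambda$ to constant relative accuracy takes about $\lambda^{-2}\|\mu\|^{-4}$ samples in fixed dimension. Our first regime is the causal counterpart, and it uses their trade-off between weight and shift. The other two regimes arise from the geometry of the possible parent sets. To our knowledge, no earlier work determines the cost of an unknown DAG for estimating anomaly rates or types.

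We borrow several tools. The second-moment method with random supports is standard [8, 9], as is the unbiased estimator of a squared mean [10]. A design with one variable equally correlated to many orthogonal ones appears as a worst case in post-selection inference [11]. The local description of possible parent sets is from [12].

## 3 Causal Model

We write $X$ for the faulty variable and $Y$ for the vector of all others. Their number is arbitrary. The density of $N(0,v)$ is $\varphi_v$.

### 3.1 Anomaly-free Model

The clean law is a nondegenerate Gaussian $P=N(0,\Sigma)$ with $\operatorname{Var}X=1$. It is Markov and faithful to a DAG $G$, so $\Sigma$ determines the equivalence class of $G$. An edge is *unoriented* if its direction varies within that class.

Let $S$ be the parent set of $X$. Under $P$, define

$$M=E[X\mid Y],\qquad M_S=E[X\mid Y_S],\qquad D=M-M_S,$$

$$\beta^2=\operatorname{Var}M,\qquad c=1-\beta^2,\qquad b=\operatorname{Var}D,\qquad v=b+c\le1.$$

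The quantities $M,\beta,c$ can be computed from $\Sigma$. The others require the DAG.

**Definition 3.1 (Coupling).** The coupling of $X$ is $\gamma=b/v$, its squared partial correlation with the remaining variables given its parents. The class $\mathcal M(g,u)$ contains all pairs $(\Sigma,G)$ with $\gamma\ge g$ and at most $u$ unoriented edges at $X$.

By faithfulness, $\gamma=0$ exactly when $X$ is a sink. In that case the two anomaly types cannot be distinguished [1].

### 3.2 Mechanistic and Measurement Anomalies

**Definition 3.2 (Anomalies, following [1]).** With probability $z$, the state of $X$ is replaced before it propagates. Independently, with probability $w$, its recorded value is replaced. Replacements are independent draws from the density $q$ of $N(l,1)$, where the outlier strength $l>0$ is fixed and known.

Thus $z=\pi^{\rm mech}$ and $w=\pi^{\rm meas}$ in the notation of [1]. A sample is anomalous with probability $\rho=1-(1-z)(1-w)$.

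By the truncated factorization, the density of $Y$ under $\mathrm{do}(X=x)$ is $p(y)L(x,y)$, where

$$L(x,y)=\frac{\varphi_c(x-M)}{\varphi_v(x-M_S)}.\tag{1}$$

We identify laws with their densities. The observed law is

$$R=(1-\rho)P+(1-z)w\,Q+z(1-w)\,P^{\rm mech}+zw\,P^{\rm both},\tag{2}$$

where $Q=q(x)p(y)$, $P^{\rm mech}=QL$, and $P^{\rm both}=Q\int q(x')L(x',y)\,dx'$.

## 4 Limits of Inference without the DAG

### Anomaly rates

Identifiability survives the loss of the DAG.

**Proposition 4.1.** In the model of Section 3, let $X$ be a non-sink and $z,w\in[0,1)$. Then $\Sigma$, $l$ and $R$ determine $z$ and $w$.

To measure the statistical cost, we consider two experiments, indexed by $\nu$. In the *ordinary* experiment ($\nu=1$), we see $n$ independent samples from $R$. In the *flagged* experiment ($\nu=\varepsilon$), each sample also carries an indicator $F$ of whether it is anomalous. The flag does not reveal the type.

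An estimator is given $\Sigma,l,g,u,\varepsilon$ and the samples. It *succeeds* if, for every model in $\mathcal M(g,u)$ and all $z,w\in[\varepsilon,2\varepsilon]$, it estimates both rates within $\varepsilon/4$ with probability at least $3/4$. Let $n^*$ be the least $n$ at which some estimator succeeds. Define $n^*_{\rm DAG}$ likewise for estimators that are also given $G$.

**Theorem 4.2 (Price of an unknown DAG).** There is an absolute $g_0>0$ such that, for $0<g\le g_0$, $0<\varepsilon\le\sqrt g$ and $u\ge2$, in both experiments,

$$n^*_{\rm DAG}\asymp\frac{\nu}{\varepsilon^2}\cdot\frac1g,\qquad 
n^*\asymp\frac{\nu}{\varepsilon^2}\cdot\mathrm{median}\left\{\frac1{g^2},\ \frac{\sqrt u}{g},\ \frac1{g^2(g+\varepsilon)^2}\right\}.$$

The implied constants depend only on $l$.

For $\varepsilon\le g$, the result reads as follows.

| Knowledge of the graph | Sample size in units of $\nu/\varepsilon^2$ |
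|---|---|
| DAG given | $g^{-1}$ |
| DAG unknown, $2\le u\le g^{-2}$ | $g^{-2}$ |
| DAG unknown, $g^{-2}\le u\le g^{-6}$ | $\sqrt u/g$ |
| DAG unknown, $u\ge g^{-6}$ | $g^{-4}$ |

The ratio $n^*/n^*_{\rm DAG}$ has the same order in both experiments. Even perfect anomaly detection therefore leaves the gap intact.

### Anomaly types

Now suppose we see one sample with $X=x$ that contains exactly one anomaly. The remaining variables have density $p(y)$ if it is a measurement anomaly and $p(y)L(x,y)$ if it is mechanistic. A classifier is given $\Sigma,g,u$ and the sample. It succeeds if both error probabilities are at most $1/4$ throughout $\mathcal M(g,u)$.

**Theorem 4.3 (Classifying one anomaly).** There are absolute constants $\eta,C>0$ with the following property. Let $0<g\le1/4$, $u\ge1$, and

$$\Lambda=\min\{g^{-2},\ \sqrt u/g\}.$$

Some classifier succeeds if $x^2\ge C\Lambda$, and none succeeds if $1+x^2\le\eta\Lambda$. If the DAG is given, the same holds with $\Lambda=1/g$.

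With the DAG, an outlier of about $g^{-1/2}$ standard deviations can be classified. Without it, $g^{-1}$ standard deviations are needed once $u\ge g^{-2}$. All proofs are in the Appendix.

## 5 Practical Inference by Moments

The upper bounds are attained by explicit estimators that do not search over DAGs.

**The candidate space.** Let $S_0$ contain the parents of $X$ common to the whole equivalence class. Every possible parent set consists of $S_0$ and some unoriented neighbours. Let $\mathcal L$ be spanned by $M-M_{S_0}$ and the residuals $Y_i-E_P[Y_i\mid Y_{S_0}]$ of those neighbours. Then $\dim\mathcal L\le u+1$, and $D\in\mathcal L$ whichever DAG is true. Let $\xi$ be a basis of $\mathcal L$ that is orthonormal under $P$, viewed as a random vector.

**Moment identities.** Under $R$, we have $EX=\rho l$ and

$$\begin{aligned}
T_1&:=EM/l&&=z\gamma,\\
T_2&:=(EM^2-\beta^2+2\beta^2T_1)/(l^2+2)&&=z\gamma^2,\\
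T_3&:=c\,\|E\xi\|^2/l^2&&=z^2\gamma(1-\gamma),\\
T_4&:=T_1-E[(X-l)M]+(1-\rho)\beta^2&&=zw\gamma.
\end{aligned}\tag{3}$$

None of the definitions uses the DAG.

**Three estimators.** We can eliminate $\gamma$ in three ways:

$$z=T_1+T_3/T_1,\qquad z=T_1^2/T_2,\qquad w=T_4/T_1.\tag{4}$$

In each case the other rate follows from $\rho$. The first formula uses the length of the mean displacement and pays for the dimension of $\mathcal L$. The second uses only the scalar $M$, but its signal is quadratic in $\gamma$. The third exploits samples in which both anomalies occur. Theorem 4.2 shows that the best of these three is minimax optimal.

## 6 Hard Instances

**Three variables.** We take $Y_1$ and $Y_2$ at angles $\alpha$ and $2\alpha$ from $M$, with $\alpha\asymp\sqrt g$. Exchanging the parent and the child of $X$ doubles $D$, up to an error of order $g$. Halving the weight of $P^{\rm mech}$ then cancels the first-order signal.

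**Many weak children.** We take independent $Y_1,\dots,Y_u$, each equally correlated with $X$. The children of $X$ form a random set of size $s\asymp gu$ under one hypothesis and $2s$ under the other. Below the threshold $\sqrt u/g$ of Theorem 4.2, the samples look as though the child set were redrawn each time. This averaging reduces the first-order signal from $\sqrt g$ to $g$. The same cancellation then leaves only $g^2$.

In both cases a small perturbation of $\Sigma$ ensures faithfulness.

**Remark 6.1 (Genericity does not help).** Each lower bound uses finitely many models and holds with slack. For fixed $n$, the sample law is continuous in total variation in the parameters. The lower bounds therefore hold on an open set of covariances, and with sufficiently small positive rates at the other nodes. For estimators that are not given the clean law, they also survive sufficiently small polynomial terms in the mechanisms.

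## 7 Conclusion

For one faulty variable in a linear Gaussian model, the DAG is unnecessary for identifying anomaly rates. It is nevertheless worth a polynomial factor in sample size. No method can remove that factor in the worst case, whether it learns a graph, averages over graphs, or amortizes inference.

**Limitations.** The upper bounds assume a known clean law and a single known faulty variable. Those for the rates also assume a known replacement law, and their constants depend on $l$. We assume faithfulness without a quantitative margin. Our three-variable instance has two nearly collinear variables, and our large instance is dense and close to unfaithful.

**Future Work.** It remains open to find matching upper bounds when all nodes can fail, and to determine how much a faithfulness margin lowers the price.

## A Appendix

Constants $C$ may change between lines and depend only on $l$. We take $g_0\le1/64$, so that $\varepsilon\le1/8$ and $\rho\le4\varepsilon\le1/2$ in Theorem 4.2.

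### A.1 Derivation of the moment identities

**Lemma A.1.** Let $\gamma>0$, $U=D/\sqrt b$ and $\kappa=\gamma/v\ge\gamma$. Under $\mathrm{do}(X=x)$, the linear forms of $Y$ that are $P$-uncorrelated with $D$ keep their joint law. Moreover,

$$M\sim N\big(\gamma x,\ \beta^2(1-2\gamma)+\gamma^2\big),\qquad U\sim N\big(\sqrt\kappa\,x,\ 1-2\gamma+\kappa\big).$$

The first variance is at most $1$.

*Proof.* Under $P$, these forms are independent of $D$, and they include $M_S$. Multiplying by (1) changes the conditional density of $D$ into

$$\frac{\varphi_b(D)\,\varphi_c(x-M_S-D)}{\varphi_v(x-M_S)}.$$

This is the density of $N(\gamma(x-M_S),\,b(1-\gamma))$. It integrates to one, so the law of the forms is unchanged. In particular, $M_S\sim N(0,1-v)$. The means follow, and

$$\operatorname{Var}M=(1-\gamma)^2(1-v)+b(1-\gamma)\le1,\qquad \operatorname{Var}U=1-\gamma+\kappa(1-v).$$

Substituting $b=\gamma v$ and $c=(1-\gamma)v$ gives the stated variances. ∎

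Under $R$, the vector $Y$ has its clean law with probability $1-z$. Otherwise it has the law under $\mathrm{do}(X=x)$ with $x\sim q$. Lemma A.1 gives

$$EM=z\gamma l,\qquad EM^2=\beta^2-2\beta^2z\gamma+z\gamma^2(l^2+2),\qquad \|E\xi\|^2=z^2l^2\kappa.$$

The expectation of $(X-l)M$ under the four components of (2) is $\beta^2$, $0$, $\gamma$ and $0$, respectively. Together with $c\kappa=\gamma(1-\gamma)$, this proves (3) and (4).

*Proof of Proposition 4.1.* Since $\gamma>0$, we have $z=0$ exactly when $T_1=0$. Otherwise $z=T_1^2/T_2$. In both cases $w=(\rho-z)/(1-z)$, with $\rho=EX/l$. ∎

### A.2 Upper bounds in Theorem 4.2

All terms in (4) are positive. It therefore suffices to estimate $\rho$ and the two relevant $T_i$ to a small absolute-constant relative error, each with probability at least $11/12$.

**Scalar moments.** Each of $\rho,T_1,T_2,T_4$ is the mean of a known polynomial $h(X,M)$ of degree at most two, with coefficients bounded by $C$. Under each component of (2), $X$ and $M$ are Gaussian with means in $[0,l]$ and variances at most $2$. Hence $\operatorname{Var}h\le C$.

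In the flagged experiment we use $Fh+(1-F)E_Ph$, which has the same mean and variance at most $C\varepsilon$. The variance is thus at most $C\nu$ in both experiments. By Chebyshev's inequality, $\rho,T_1,T_2,T_4$ require at most $C\nu\varepsilon^{-2}$ times

$$1,\qquad g^{-2},\qquad g^{-4},\qquad \varepsilon^{-2}g^{-2}$$

samples, respectively.

**The squared mean.** Let $\tilde\xi=\xi$ in the ordinary experiment and $\tilde\xi=F\xi$ in the flagged one. Write $\mu$ and $\Gamma$ for its mean and covariance, so that $\|\mu\|^2=z^2l^2\kappa$.

For the analysis, rotate the basis so that its first element is $U$. By Lemma A.1, the two diagonal blocks of $E\tilde\xi\tilde\xi^\top$ are at most $C\nu(1+\kappa)$ and $C\nu\,\mathrm{Id}$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal. Hence $\|\Gamma\|\le C\nu(1+\kappa)$. Since $(1+\kappa)/\kappa\le2/g$,

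$$\|\Gamma\|/\|\mu\|^2\le C\nu/(\varepsilon^2g).\tag{5}$$

The average of $\langle\tilde\xi_i,\tilde\xi_j\rangle$ over pairs $i\ne j$ is unbiased for $\|\mu\|^2$. Its variance is

$$\frac{4\mu^\top\Gamma\mu}{n}+\frac{2\operatorname{tr}\Gamma^2}{n(n-1)}\le\frac{4\|\Gamma\|\|\mu\|^2}{n}+\frac{2(u+1)\|\Gamma\|^2}{n(n-1)}.$$

By (5), $C\nu\sqrt u/(\varepsilon^2g)$ samples suffice for $T_3$. Choosing the best formula in (4) gives

$$n^*\le C\nu\varepsilon^{-2}\min\big\{\max(g^{-2},\sqrt u/g),\ g^{-4},\ \varepsilon^{-2}g^{-2}\big\},$$

which is the claimed order.

**Known DAG.** Now $U$ and $\kappa$ are known, and $EU=zl\sqrt\kappa$. By (5), the sample mean of $U$, or of $FU$, estimates $z$ with $C\nu/(\varepsilon^2g)$ samples. ∎

### A.3 Setup for the lower bounds

We use the standard facts that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and that $1+\chi^2$ is multiplicative over products. If a test has both errors at most $1/4$, then any two mixtures over its hypotheses are at total variation distance at least $1/2$.

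We also use Hoeffding's comparison [13, Theorem 4]: a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. For a hypergeometric variable $K$ and every real $\lambda$, it gives

$$\operatorname{Var}K\le EK,\qquad Ee^{\lambda K}\le\exp\big((e^\lambda-1)EK\big).\tag{6}$$

**The clean laws.** Let $V\sim N(0,\mathrm{Id}_k)$, and let $Y$ be an invertible linear image of $V$. Put $X=\langle a,V\rangle+\sqrt c\,N$, where $N$ is an independent standard Gaussian, $\|a\|=\beta$ and $c=1-\beta^2$.

This law is Markov to every complete DAG, so any subset of the $Y_i$ can be the parent set. For each choice, $D=\langle\delta,V\rangle$, where $\delta$ is an orthogonal projection of $a$. We write $L_\delta$ for (1). The identities $\langle a,\delta\rangle=\|\delta\|^2=b$ hold, and $\gamma\ge b$.

**Faithfulness.** Each construction uses one $\Sigma$ and finitely many complete DAGs, with $k\le u$ and $b\ge2g$. It yields two mixtures at distance at most $1/4$.

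Covariances with no vanishing partial correlation are dense, because each vanishing is a nontrivial polynomial condition. Such a covariance is faithful to every complete DAG, and remains so after rescaling $X$. The couplings are continuous in $\Sigma$. So are the finitely many sample laws, in total variation. A small common perturbation of $\Sigma$ therefore puts all models in $\mathcal M(g,u)$ and keeps the distance below $1/2$. We may thus work with the unperturbed laws.

**The rates.** Take

$$(z_1,w_1)=\Big(\frac{2\varepsilon}{1+\varepsilon},\ \varepsilon\Big),\qquad (z_2,w_2)=(w_1,z_1),\qquad \theta=\frac{\varepsilon(1-\varepsilon)}{1+\varepsilon}.$$

Since $z_1-z_2=\theta>\varepsilon/2$, a successful estimator distinguishes the two hypotheses. They share $\rho$ and $\zeta=z_iw_i\le2\varepsilon^2$. Put

$$A_\delta=P^{\rm mech}-Q,\qquad B_\delta=P^{\rm both}-Q,\qquad R_*=(1-\rho)P+\rho Q.$$

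Then $A_0=B_0=0$, and (2) becomes

$$R_{1,\delta}=R_*+2\theta A_\delta+\zeta B_\delta,\qquad R_{2,\delta}=R_*+\theta A_\delta+\zeta B_\delta.\tag{7}$$

In the flagged experiment, the common term $(1-\rho)P$ sits on $\{F=0\}$ and all other terms sit on $\{F=1\}$.

Define $\langle f,f'\rangle=\int ff'\,\omega/Q$, with $\omega=Q/P$ in the ordinary experiment and $\omega=1$ in the flagged one. Any average $\bar R$ of the laws (7) is at least $P/2$ in the first case, and at least $\varepsilon Q/2$ on $\{F=1\}$ in the second. Thus, wherever the laws can differ,

$$1/\bar R\le(2/\nu)\,\omega/Q.\tag{8}$$

The next lemma gives bounds that are uniform in the dimension. Let $\mathcal C$ be the compact convex set of triples $(b,b',t)$ for which

$$\begin{pmatrix}\beta^2&b&b'\\ b&b&t\\ b'&t&b'\end{pmatrix}\succeq0.\tag{9}$$

For two projections $\delta,\delta'$ of $a$, the triple $(\|\delta\|^2,\|\delta'\|^2,\langle\delta,\delta'\rangle)$ lies in $\mathcal C$, since (9) is then the covariance of $(M,D,D')$.

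**Lemma A.2.** There is an absolute $\beta\in(0,1/2]$ such that, for $H,H'\in\{A,B\}$,

$$\langle H_\delta,H'_{\delta'}\rangle=\Phi_{HH'}\big(\|\delta\|^2,\|\delta'\|^2,\langle\delta,\delta'\rangle\big).$$

The function $\Phi_{HH'}$ depends only on $l$ and the choice of $\omega$, and it is smooth on a neighbourhood of $\mathcal C$.

*Proof.* Let $x_0,x_1,x_2\sim q$ be independent of each other and of $V$. The inner product equals

$$E\big[\omega(x_0,V)\,(L_\delta(x_i,V)-1)\,(L_{\delta'}(x_j,V)-1)\big],$$

where $i=0$ or $1$ according as $H=A$ or $B$, and $j=0$ or $2$ according as $H'=A$ or $B$. The weight $\omega$ is either $1$ or $q(x_0)/\varphi_c(x_0-M)$.

Expanding gives four terms of the form $E\exp(\frac12W^\top JW+h^\top W+h_0)$, where

$$W=(x_0-l,\ x_1-l,\ x_2-l,\ M,\ D,\ D')\sim N(0,\Gamma).$$

The matrix $\Gamma$ has diagonal blocks $\mathrm{Id}_3$ and (9), and its off-diagonal blocks vanish. The coefficients $J,h,h_0$ are smooth in $b,b'$, and $J$ is bounded and independent of $l$.

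The upper-left $3\times3$ block of $J$ is $O(\beta^2)$. Indeed, its entries are sums of terms among $1/c-1$, $1/(c+b)-1/c$ and $1/(c+b')-1/c$. The block (9) is also $O(\beta^2)$. Hence $\|\Gamma^{1/2}J\Gamma^{1/2}\|=O(\beta)$ uniformly on $\mathcal C$.

Choose $\beta$ so that this norm is at most $1/2$. Each term is then finite and equals

$$\det(\mathrm{Id}-\Gamma J)^{-1/2}\exp\Big(h_0+\tfrac12h^\top(\mathrm{Id}-\Gamma J)^{-1}\Gamma h\Big).$$

The determinant is at least $2^{-6}$ on $\mathcal C$, so this expression is smooth near $\mathcal C$. ∎

We fix this $\beta$ in A.4 and A.5, and take $g_0$ small compared with $\beta^2$. All derivatives of $\Phi_{HH'}$ up to order four are then bounded by $C$ on $\mathcal C$.

For a smooth $\Psi(r,r')$, a first difference of step $p$ in each argument is at most $p^2\sup|\partial_r\partial_{r'}\Psi|$ in absolute value. A second difference in each argument is at most $p^4\sup|\partial_r^2\partial_{r'}^2\Psi|$. We call these the *difference bounds*.

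### A.4 The lower bound with three variables

Let $k=2$, $a=(\beta,0)$ and $e_r=(\cos r,\sin r)$. If the only parent of $X$ is $\langle e_r,V\rangle$, then

$$\delta=\delta(r)=\beta\sin r\,(\sin r,-\cos r).$$

Choose $\alpha\in(0,\pi/8]$ with $\beta^2\sin^2\alpha=2g$, so that $\alpha^2\le Cg$. Set $Y_1=\langle e_\alpha,V\rangle$ and $Y_2=\langle e_{2\alpha},V\rangle$. Under hypothesis $i$, the only parent is $Y_i$. Both hypotheses have $b\ge2g$.

Write $A(r)=A_{\delta(r)}$ and $B(r)=B_{\delta(r)}$. By (7),

$$R_{2,\delta(2\alpha)}-R_{1,\delta(\alpha)}=\theta\,[A(2\alpha)-2A(\alpha)+A(0)]+\zeta\,[B(2\alpha)-B(\alpha)].$$

Apply the difference bounds to $\langle A(r),A(r')\rangle$ and $\langle B(r),B(r')\rangle$, which are smooth by Lemma A.2. The squared norm of the right side is at most

$$C(\varepsilon^2\alpha^4+\varepsilon^4\alpha^2)\le C\varepsilon^2g^2,$$

where we used $\varepsilon^2\le g$. By (8), the one-sample $\chi^2$ divergence is at most $C\varepsilon^2g^2/\nu$. The $n$-sample distance is therefore at most $1/4$ whenever

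$$n\le\eta\,\nu\varepsilon^{-2}g^{-2},\tag{10}$$

for a small $\eta>0$ depending only on $l$.

For the known-DAG bound, use the parent $Y_1$ under both hypotheses. The laws then differ by $\theta[A(\alpha)-A(0)]$, whose squared norm is at most $C\varepsilon^2g$. This gives $n^*_{\rm DAG}\ge\eta\nu/(\varepsilon^2g)$. ∎

### A.5 The lower bound with many weak children

Assume $u\ge g^{-2}$. Let $k=u$, $Y=V$ and $a=\beta u^{-1/2}(1,\dots,1)$. If the child set is $I$ and all other variables are parents, then $\delta$ is the restriction of $a$ to $I$. We index laws by $I$.

Put $s=\lceil2gu/\beta^2\rceil$ and $p=s/u$, so that $p\le Cg$ and $2p\le1$. Under hypothesis $i$, draw $I$ uniformly among sets of size $is$, once for the whole dataset. Every such set has $b\ge2g$.

Let $\bar R_i=E_IR_{i,I}$. We compare the two sample laws through the chain

$$E_IR_{1,I}^{\otimes n},\qquad \bar R_1^{\otimes n},\qquad \bar R_2^{\otimes n},\qquad E_IR_{2,I}^{\otimes n}.$$

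**Step 1: The averaged laws are close.** For $r\in\{0,p,2p\}$, let $\bar A(r)$ and $\bar B(r)$ be the averages over sets of size $ru$. The overlap $K$ of independent sets of sizes $ru$ and $r'u$ is hypergeometric. Its mean is $rr'u$, and its variance is at most $4p^2u$.

For $H\in\{A,B\}$, Lemma A.2 and a second-order Taylor expansion about $EK$ give

$$\langle\bar H(r),\bar H(r')\rangle=E\,\Phi_{HH}(\beta^2r,\beta^2r',\beta^2K/u)=\Psi_H(r,r')+O(p^2/u),$$

where $\Psi_H(r,r')=\Phi_{HH}(\beta^2r,\beta^2r',\beta^2rr')$.

The last argument lies in $\mathcal C$ for all $r,r'\in[0,1]$. To see this, note that (9) is then $\beta^2$ times the Gram matrix of $1$ and two independent indicators. Hence $\Psi_H$ has bounded derivatives up to order four on $[0,1]^2$.

The difference bounds, together with $1/u\le g^2$, yield

$$\|\bar A(2p)-2\bar A(p)+\bar A(0)\|^2\le Cg^4,\qquad \|\bar B(2p)-\bar B(p)\|^2\le Cg^2.$$

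By (7) and (8),

$$\chi^2(\bar R_1\|\bar R_2)\le C\varepsilon^2g^2(g+\varepsilon)^2/\nu.\tag{11}$$

**Step 2: The samples do not reveal that they share a child set.** Fix $i$ and drop it from the notation. Let $h_I=R_I-\bar R$, and let $I'$ be an independent copy of $I$. Since $\int h_I=0$,

$$\begin{aligned}
1+\chi^2\big(E_IR_I^{\otimes n}\,\|\,\bar R^{\otimes n}\big)
&=E\Big(1+\int\frac{h_Ih_{I'}}{\bar R}\Big)^n
=\sum_{m=0}^n\binom nm\int\frac{(E_Ih_I^{\otimes m})^2}{\bar R^{\otimes m}}\\
&\le\sum_{m\ge0}\frac{(2n/\nu)^m}{m!}\,E\langle h_I,h_{I'}\rangle^m
=E\exp\Big(\frac{2n}\nu\langle h_I,h_{I'}\rangle\Big).
\end{aligned}$$

The inequality applies (8) in each of the $m$ coordinates. It is valid because every term is the integral of a square.

By Lemma A.2, $\langle R_I-R_*,R_{I'}-R_*\rangle=f(K)$, where $K=|I\cap I'|$ and $f$ is $(C\varepsilon^2/u)$-Lipschitz. The law of $K$ given $I$ does not depend on $I$. Therefore

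$$\langle h_I,h_{I'}\rangle=f(K)-Ef(K).$$

Let $\lambda=2Cn\varepsilon^2/(\nu u)$, and let $K'$ be an independent copy of $K$. Jensen's inequality, the symmetry of $f(K)-f(K')$, and (6) give

$$\begin{aligned}
1+\chi^2&\le E\cosh\Big(\frac{2n}\nu\big(f(K)-f(K')\big)\Big)\le E\cosh\big(\lambda(K-K')\big)\\
&=Ee^{\lambda K}\,Ee^{-\lambda K}\le\exp\big((e^\lambda+e^{-\lambda}-2)EK\big).
\end{aligned}$$

For $\lambda\le1$, this is at most $\exp(8\lambda^2p^2u)$. If $n\le\eta\nu\sqrt u/(\varepsilon^2g)$, then $\lambda\le C\eta/(g\sqrt u)\le C\eta$ and $\lambda^2p^2u\le C\eta^2$. For small $\eta$, each outer link of the chain thus has distance at most $1/12$.

**Step 3: Conclusion.** By (11), the middle link also has distance at most $1/12$ if $n\le\eta\nu\varepsilon^{-2}g^{-2}(g+\varepsilon)^{-2}$. No estimator therefore succeeds when

$$n\le\eta\,\nu\varepsilon^{-2}\min\big\{\sqrt u/g,\ g^{-2}(g+\varepsilon)^{-2}\big\}.$$

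For $u\ge g^{-2}$, this minimum is the median in Theorem 4.2. For $2\le u<g^{-2}$, the median is $g^{-2}$ and (10) applies. This completes the proof of Theorem 4.2. ∎

### A.6 Proof of Theorem 4.3

By symmetry, assume $x\ge0$.

**Upper bounds.** The first rule declares a mechanistic anomaly if $M>gx/2$. By Lemma A.1 and Chebyshev's inequality, both errors are at most $4/(g^2x^2)$. So $x^2\ge16/g^2$ suffices.

For the second rule, let $k=\dim\mathcal L\le u+1$, and declare a mechanistic anomaly if $\|\xi\|^2>k+4\sqrt k$. Under a measurement anomaly, $\|\xi\|^2\sim\chi^2_k$, and the error is at most $1/8$.

Under a mechanistic anomaly, $\|\xi\|^2$ is $U^2$ plus a $\chi^2_{k-1}$ variable. The latter is at least $k-1-4\sqrt k$ with probability at least $7/8$. Also,

$$\Pr\big(U\le\sqrt\kappa\,x/2\big)\le\frac{4(1+\kappa)}{\kappa x^2}\le\frac8{gx^2}.$$

Hence $gx^2\ge64\sqrt k$ suffices. With the DAG, we threshold $U$ itself at $\sqrt\kappa\,x/2$, and $gx^2\ge32$ suffices.

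**Lower bound.** Use the design of A.5, now with

$$s=\lceil\max(\sqrt u,4gu)\rceil\le u,\qquad \beta^2=2gu/s\le1/2.$$

Draw the child set $I$ uniformly among sets of size $s$. Then $b=2g$, $c\ge1/2$, and

$$\beta^2/b^2=u/(2gs)\ge\Lambda/16.\tag{12}$$

Fix two child sets $I,I'$, and put $K=|I\cap I'|$ and $t=\beta^2K/u\in[0,b]$. Split $M=W_0+W_1+W_2+W_3$ into its sums over $(I\cup I')^c$, $I\setminus I'$, $I'\setminus I$ and $I\cap I'$. Under $P$, these are independent centred Gaussians. The first has variance at most $1/2$, and the others have variances $b-t$, $b-t$ and $t$.

Let $y=x-W_0$. Integrating $L_IL_{I'}$ over $W_3$ gives

$$\frac{v}{\sqrt{c(c+2t)}}\exp\Big(-\frac{(y-W_1-W_2)^2}{c+2t}+\frac{(y-W_1)^2+(y-W_2)^2}{2v}\Big).$$

Integrating next over the independent variables $W_1-W_2$ and $W_1+W_2$ gives

$$E_P[L_IL_{I'}\mid W_0]=\frac{v^2}{\sqrt{c(c+t)\Omega}}\,e^{ty^2/\Omega},\qquad \Omega=(c+2b)^2-t(c+4b-2t).$$

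The identity

$$(c+t)\Omega-c(c+2b)^2=t\big(ct+4b(b-t)+2t^2\big)\ge0$$

shows that the prefactor is at most $v^2/(c(c+2b))\le1+4b^2$.

The function $\Omega$ decreases in $t$ on $[0,b]$, so $\Omega\ge(c+b)(c+2b)\ge\max(1/4,2b)$. Thus $r=t/\Omega\le\min(4t,1/2)$. Since $\operatorname{Var}W_0\le1/2$,

$$Ee^{r(x-W_0)^2}\le(1-r)^{-1/2}e^{rx^2/(1-r)}\le e^{r+2rx^2}.$$

Combining these bounds,

$$E_P[L_IL_{I'}]\le\exp\big(4b^2+8t(1+x^2)\big).$$

Put $\lambda=8\beta^2(1+x^2)/u$ and $\sigma=(1+x^2)b^2/\beta^2$. Then $\lambda EK=8\sigma$. As $EK=s^2/u\ge1$, we also have $\lambda\le8\sigma$. If $\sigma\le1/8$, inequality (6) gives

$$1+\chi^2\big(p\,E_IL_I\,\|\,p\big)\le e^{4b^2}Ee^{\lambda K}\le e^{4b^2+2\lambda EK}\le e^{20\sigma}.$$

By (12), $1+x^2\le\eta\Lambda$ implies $\sigma\le16\eta$. For a small absolute $\eta$, the total variation distance is at most $1/4$. The perturbation in A.3 makes the models faithful, so no classifier succeeds.

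For $u=1$, the construction has $\Lambda=1/g$ and uses a single DAG. Since $\mathcal M(g,1)\subseteq\mathcal M(g,u)$, it also proves the lower bound when the DAG is given. ∎
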